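# Two-Step Estimation of Structured Scatter Matrices at Low Sample Support: A Sharp Threshold for Compound-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimators SESAME and R-SESAME of Mériaux et al. reduce $N>m$ observations of dimension $m$ to an unstructured M-estimate, and then fit a structure to it. We determine how small $N$ can be if any procedure of this form is to reach the Cramér-Rao bound on the shape. We let $m\to\infty$ with $N=O(m)$, for compound-Gaussian data with a fixed texture law and a truncated quadratic loss. The scatter matrix is well conditioned and lies in a linear structure with $O(m)$ parameters, under a growth condition that Toeplitz matrices satisfy.

For non-Gaussian data, the bound can be reached if and only if $N-m\to\infty$. If $N-m$ stays bounded, every monotone M-estimator loses a fixed fraction of the information, whatever the second step. If $N-m\to\infty$, however slowly, one SESAME fit with Student or Tyler weights suffices. For Tyler's weights and $N=m+k$, we obtain the exact minimax constant over all second steps and approach it with a polynomial filter. The same is done for Student weights with fewer than $k$ degrees of freedom, under a moment condition.

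*Keywords:* Structured scatter matrix, M-estimators, low sample support, minimax lower bound, Gale duality.

## 1. Introduction

Fitting a structure to an unstructured covariance estimate is a cheap substitute for constrained likelihood maximization. Mériaux, Ren, El Korso, Breloy and Forster [1] extended the Gaussian method COMET [2] to elliptical data by starting from an M-estimator [3, 4]. For fixed $m$ and $N\to\infty$, their estimator SESAME reaches the Cramér-Rao Bound (CRB), or its misspecified version (MCRB). They also observed that a recursive fit, R-SESAME, gets there with fewer samples. Both methods are defined as soon as $N>m$, and both see the data only through the first step. This raises the question of how far better second steps can lower the sample support.

When $m/N$ stays away from one, M-estimators are well understood. Maronna's estimator is close to a weighted sample covariance matrix [5], and the weights of Tyler's estimator concentrate [6, 7]. At the other extreme, when there are just enough observations to span the space, affine equivariant scatter statistics reduce to the sample covariance matrix [8]. These results do not cover $1\le N-m=o(m)$. Nor do they give lower bounds for arbitrary second steps, since two matrices that are close in norm may carry very different information.

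In this paper, we answer the question under assumptions (A1) and (A2) below.

- If $N-m$ is fixed and the data are not Gaussian, no monotone M-estimator followed by any second step reaches the CRB (Theorem 1).
- For Tyler and Student weights with $d\ge0$ degrees of freedom, we give an explicit lower bound, under a moment condition if $d>0$. It is the exact minimax constant when $N-m>d$ (Theorem 2).
- If $N-m\to\infty$, one SESAME fit with these weights reaches the CRB (Theorem 3). The proof extends the concentration of Tyler's weights, in an averaged form, to this whole range.

The mechanism is that the first step sees each texture only through a dual observation of dimension $N-m$. Its weights therefore remain noisy when $N-m$ is bounded.

Several ideas are borrowed. The duality is the Gale transform [9]. Our information functional is a multiplicative form of Voiculescu's free Fisher information [10], which Jekel [11] related to classical Fisher information for convex Gibbs ensembles. The resolvent calculation is in the spirit of [12], and the averaging device in Appendix B comes from quantum ergodicity [13]. Polynomial preprocessing of a spectrum was used for spiked models in [14].

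Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains the analysis and Section 5 two special cases. Section 6 concludes, and three technical proofs are deferred to Section 7.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|\cdot|$ is the Euclidean norm. "With high probability" (w.h.p.) means with probability tending to one. The letter $C$ denotes constants independent of $m$.

## 2. Background and Problem Setup

### 2.1. Observations and M-estimators

**(A1)** We have $m\to\infty$, $N=O(m)$ and $k=N-m\ge1$. The observations are $y_n=\sqrt{N\tau_n}\,R^{1/2}x_n$, with $x_n$ i.i.d. $\mathcal{CN}(0,I/N)$. The textures $\tau_n>0$ are i.i.d. and independent of the $x_n$, and their law does not depend on $m$.

This includes the $t$- and $K$-distributions. Put $X=[x_1,\dots,x_N]$ and $M=XX^H$. Recall that $\|M\|\le5$ w.h.p. and that $\|M\|$ has bounded moments [15].

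The first step solves
$$\widehat R_m=\frac1N\sum_n u(q_n)\,y_ny_n^H,\qquad q_n=y_n^H\widehat R_m^{-1}y_n .$$
We call it *monotone* if $u>0$ is nonincreasing and $\psi(q)=qu(q)$ is nondecreasing. The function $u$ may depend on $m$ and on the texture law. We require $\widehat R_m\succ0$ to be measurable, almost surely defined and equivariant under invertible linear maps. Equivariance is automatic when the solution is unique.

With $u_n=u(q_n)$,
$$W=R^{-1/2}\widehat R_mR^{-1/2}=XTX^H,\qquad T=\mathrm{diag}(w_n),\quad w_n=\tau_nu_n .$$
The law of $(W,M)$ does not depend on $R$ and is invariant under simultaneous unitary conjugation.

The *Student weights* are $u(q)=(m+d)/(d+q)$, with $d\ge0$ fixed. For $d>0$ the solution exists and is unique [3]. Since $\sum_n\psi(q_n)=mN$, we have
$$\psi(q_n)=m+d-du_n,\qquad \sum_nu_n=N.\tag{1}$$
The case $d=0$ is Tyler's estimator, whose scale we fix by the second equation in (1). Its trace-normalized version is a function of this one, so our lower bounds cover it too.

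### 2.2. Problem setup

Let $\mathscr L$ be a real linear space of Hermitian matrices, of dimension $P=p+1\ge2$. For an orthonormal basis $(A_i)$ of $\mathscr L$, set $v=\|\sum_iA_i^2\|$.

**(A2)** We have $I\in\mathscr L$, $P=O(m)$ and $v^2P=O(m^{2-\varepsilon_0})$ for some $\varepsilon_0>0$. The parameter set $\mathscr S$ consists of the positive definite matrices of $\mathscr L$ with condition number at most a fixed $\chi>1$.

The natural bases give $v\le2(1+\log m)$ for Toeplitz matrices and $v=O(1)$ for matrices of fixed bandwidth. Since $v\le P$, every structure containing $I$ with $P=O(m^{2/3-\varepsilon_0})$ also qualifies.

A mismatched first step estimates $R$ only up to scale. We therefore use the loss
$$\ell(\widetilde R,R)=\min_{\alpha\in\mathbb R}\|\alpha R^{-1/2}\widetilde RR^{-1/2}-I\|_F^2,\qquad\text{and put } r^2=p/N .$$
An estimator has *risk at least* $a$ if
$$\sup_{K>0}\ \liminf_{m\to\infty}\ \sup_{R\in\mathscr S}\ \mathbb E\min(\ell/r^2,K)\ge a .$$
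It has *risk* $a$ if this quantity and its $\limsup$ version both equal $a$. Lower bounds then also hold without truncation. A *two-step estimator* is any measurable function of $\widehat R_m$. This covers SESAME and R-SESAME, with any stopping rule and with or without a positivity constraint.

**Risk 1 is the CRB.** By [1, Corollary 3], the information per observation in a whitened trace-free direction $B$ is $\kappa_1\|B\|_F^2$, with $\kappa_1\ge m/(m+1)$. Also $\kappa_1\le1$, since revealing the textures gives a Gaussian model.

For Student weights, risk 1 is the MCRB as well. Indeed, $\psi\le m+d$ and $0\le q\psi'\le\psi$ give $\sigma_1=1+O(1/m)$ in [1, Eq. (8)].

### 2.3. An information functional

Let $w>0$ be a random variable. Suppose that $m/N\to1$ and that $T$ has i.i.d. diagonal entries distributed as $w$, independent of $X$. By [16], the spectral distribution of $XTX^H$ converges to a law $\rho$, with no moment assumption. Its Stieltjes transform $s(z)=\int(x-z)^{-1}d\rho(x)$ is determined by
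$$zs=-\mathbb E\,b,\qquad b=\frac1{1+ws},\qquad \Im z>0,\ \Im s>0.\tag{2}$$
Put $\beta=\mathbb E|b|^2$ and $h(x)=-1-2x\,\Re s(x+i0)$. On the real axis, $s$, $b$ and $\beta$ denote boundary values.

**Lemma 1.** *The law $\rho$ has a density, $\beta\le4$, and $\Im(s\,\mathbb Eb)=\beta\,\Im s$. We have $\beta=1+h$ $\rho$-almost everywhere and $\int h\,d\rho=0$. Moreover,*
$$\eta(w):=\int h^2d\rho=\frac13+\frac{4\pi^2}3\int x^2\rho(x)^3dx=1-\int\mathrm{Var}(b)\,d\rho .\tag{3}$$
*In particular, $\eta(w)<1$ unless $w$ is constant. If all moments $\mu_j$ of $\rho$ are finite, then*
$$\int x^jh\,d\rho=a_j:=\sum_{i=1}^j\mu_i\mu_{j-i}.\tag{4}$$

*Proof.* See Appendix A. ∎

## 3. F-SESAME: Filtered SESAME

Fix $J\ge1$. Given moments $(\mu_j)$ with $\mu_0=1$, let $\mathbf a=(a_j)_{1\le j\le J}$ be as in (4), and define
$$\mathbf C=(\mu_{i+j}-\mu_i\mu_j)_{1\le i,j\le J},\qquad \eta_J=\mathbf a^T\mathbf C^{-1}\mathbf a,\qquad f(x)=\frac1{\eta_J}\sum_{j=1}^J[\mathbf C^{-1}\mathbf a]_j\,(x^j-\mu_j).\tag{5}$$

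**Algorithm 1 (F-SESAME of degree $J$).**

1. Let $R_1$ be the Euclidean projection of $\widehat R_m$ onto $\mathscr L$, and let $W_1=R_1^{-1/2}\widehat R_mR_1^{-1/2}$.
2. Compute $\hat f$ from (5), using the moments $\mathrm{Tr}(W_1^j)/m$.
3. Return the minimizer $R_2$, over $S\in\mathscr L$, of $\|R_1^{-1/2}SR_1^{-1/2}-I-\hat f(W_1)\|_F$.

If a step is undefined, return $I$. The algorithm does not use the texture law.

For $J=1$, the matrix $I+\hat f(W_1)$ is proportional to $W_1$. Up to scale, $R_2$ is then the SESAME fit [1, Eq. (17)] with weighting matrix $R_1$. The squared-trace term of the SESAME criterion vanishes at this fit, because $R_1\in\mathscr L$.

**Proposition 1.** *Assume (A1), (A2) and $m/N\to c$. Rescale $W$ to have trace $m$. Suppose that $\|W\|=O_P(\log m)$ and that every $\mathrm{Tr}(W^j)/m$ converges in probability to the moment $\mu_j$ of a non-atomic law. Then F-SESAME of degree $J$ has risk $1/(c\eta_J)$.*

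*Proof.* See Appendix C. ∎

## 4. Asymptotic Analysis

Assumptions (A1) and (A2) are in force from now on.

### 4.1. The dual sample

**Lemma 2.** *Independently of the textures, one can construct $X$, a copy $X^\circ$ of $X$, and a standard complex Gaussian $k\times N$ matrix $Z=[\zeta_1,\dots,\zeta_N]$ independent of $X^\circ$, such that*
$$XZ^H=0,\qquad X^\circ X^{\circ H}=M,\qquad\mathbb E\|X-X^\circ\|_F^2\le4k .$$
*The weights of the first step then satisfy*
$$w_n\,\big(N-\psi(q_n)\big)=\zeta_n^H\Sigma^{-1}\zeta_n,\qquad\Sigma=\frac1N\sum_j\frac{\zeta_j\zeta_j^H}{w_j}.\tag{6}$$

*Proof.* Start from independent $X^\circ$ and $Z$. Put $P_Z=Z^H(ZZ^H)^{-1}Z$, $X'=X^\circ(I-P_Z)$, $M'=X'X'^H$ and $M=X^\circ X^{\circ H}$.

Given $Z$, the matrix $Q=M'^{-1/2}X'$ is a uniform orthonormal frame orthogonal to the rows of $Z$. It is conditionally independent of $(M',X^\circ P_Z)$, hence of $M$. As $M$ is independent of $Z$, the frame $Q$ is uniform and independent of $M$. Thus $X=M^{1/2}Q$ has the required law.

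Since $M^{1/2}\succeq M'^{1/2}$,
$$\|X-X'\|_F^2=\|M^{1/2}-M'^{1/2}\|_F^2\le\mathrm{Tr}(M-M')=\|X^\circ-X'\|_F^2 .$$
The last quantity has mean $mk/N\le k$, which gives the bound on $X-X^\circ$.

Finally, the rows of $XT^{1/2}$ and of $ZT^{-1/2}$ span orthogonal complements. The $n$-th diagonal entries of the two orthogonal projectors are $\psi(q_n)/N$ and $\zeta_n^H\Sigma^{-1}\zeta_n/(Nw_n)$. They add up to one, which is (6). ∎

### 4.2. Information left by the first step

For an orthonormal eigenbasis $(o_i)$ of $W$, chosen measurably, put
$$\Delta(W)=\frac1m\sum_i(o_i^HMo_i-1)^2 .$$
This does not depend on the scale of $W$. It is at most $\|M-I\|^2$, hence uniformly integrable.

We use two consequences of the Weingarten formula [17]. For a Haar unitary $V$ and trace-free Hermitian $A$ and $F$,
$$\mathbb E(\mathrm{Tr}AVFV^H)^2=\frac{\|A\|_F^2\|F\|_F^2}{m^2-1},\qquad\mathbb E(\mathrm{Tr}AVFV^H)^4\le C\,\frac{\|A\|_F^4\|F\|_F^4}{m^4}.\tag{7}$$

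**Lemma 3.** *Every estimator has risk at least 1. If $m/N\to1$ and $\limsup\mathbb E\Delta(W)\le\bar\eta$, every two-step estimator has risk at least $1/\bar\eta$.*

*Proof.* Let $A_1,\dots,A_p$ be an orthonormal basis of the trace-free part of $\mathscr L$. Put $A(\theta)=\sum\theta_iA_i$, $R_\theta=I+A(\theta)$ and $\delta=1/\log m$.

*Score.* Suppose that $\|A(\theta)\|\le\delta$. With the textures revealed, the score for $\theta_i$ is
$$S_i=N\,\mathrm{Tr}B_i(M-I),\qquad B_i=R_\theta^{-1/2}A_iR_\theta^{-1/2}.$$
Here $\|B_i\|_F=1+O(\delta)$ and $\mathrm{Tr}B_i=O(\delta\sqrt m)$. In particular, $\mathbb ES_i^2=N(1+o(1))$.

Write $W=O\Lambda O^H$ and $\widetilde M=O^HMO$. Let $V$ be Haar and let $D$ be a uniform diagonal unitary, independent of each other and of the data. By invariance,
$$(W,M)\overset d=(V\Lambda V^H,\ VD\widetilde MD^HV^H).$$
Averaging over $D$ leaves the first matrix unchanged and replaces $\widetilde M$ by its diagonal. Jensen's inequality, (7) and $\mathbb E(\mathrm{Tr}(M-I))^2=m/N$ then give
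$$\mathbb E\big(\mathbb E[S_i\mid W]\big)^2\le\frac{N^2m}{m^2-1}\|B_i\|_F^2\,\mathbb E\Delta+\frac Nm(\mathrm{Tr}B_i)^2\le N(\bar\eta+o(1)).\tag{8}$$

*Prior.* Fix $K$, and let $\gamma$ be the $\mathcal N(0,K^2I_p/N)$ density. Define
$$|\theta|_*=\max\Big(\frac{|\theta|}{10Kr},\frac{\|A(\theta)\|}\delta\Big),\qquad\varpi(\theta)\propto(1-|\theta|_*)_+^2\,\gamma(\theta).$$
Under $\gamma$ we have $\mathbb E\,\mathrm{Tr}A(\theta)^4\le3K^4vp/N^2=O(m^{-1/2})$. Hence $|\theta|_*\le1/2$ with probability at least $1/2$ for large $m$, and the normalizing constant is at least $1/8$. It follows that
$$4\int|\nabla\sqrt\varpi|^2\le C\Big(\frac1{K^2r^2}+\frac1{\delta^2}+\frac{pN}{K^2}\Big)\le\frac{C'pN}{K^2}$$
for large $m$, with $C'$ absolute. On the support of $\varpi$, we have $R_\theta\in\mathscr S$.

*Van Trees inequality* [18]. For a bounded function $\hat\theta$ of $\widehat R_m$, integration by parts gives
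$$\mathbb E\langle\hat\theta-\theta,\ S+\nabla\log\varpi\rangle=p .$$
We may replace $S$ by $\mathbb E[S\mid W,\theta]$, which is centered given $\theta$. By Cauchy–Schwarz and (8),
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{r^2}{\bar\eta+C'/K^2+o(1)}.\tag{9}$$

*Loss.* Given an estimator $\widetilde R$, let $\hat\theta$ be the projection of $(m\,\mathrm{Tr}(A_i\widetilde R)/\mathrm{Tr}\widetilde R)_i$ onto the ball of radius $10Kr$. Set $\hat\theta=0$ if the trace vanishes.

Suppose that $\ell\le400K^2r^2$. Then a multiple of $\widetilde R$ equals $R_\theta+E$ with $\|E\|_F\le(1+\delta)\sqrt\ell$, and $\mathrm{Tr}(E)/m=o(1)$. Hence $|\hat\theta-\theta|^2\le\ell+o(r^2)$. In all cases, therefore,
$$|\hat\theta-\theta|^2/r^2\le\min(\ell/r^2,400K^2)+o(1).$$
Letting $K\to\infty$ in (9) proves the second claim. The same argument without conditioning on $W$ proves the first. ∎

The next bound is uniform over perturbations of the weights, so it applies however they depend on the data.

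**Lemma 4.** *Fix $k$. Let $w_n^\circ=\varphi(\tau_n,\zeta_n)$, with $\varphi>0$ fixed and measurable, and let $w^\circ$ have their common law. For every $t>0$ there is $\varepsilon>0$ such that, w.h.p.,*
$$\Delta(XTX^H)\le\eta(w^\circ)+t$$
*simultaneously for all positive weights satisfying $|w_n-w_n^\circ|\le\varepsilon$ for all but $\varepsilon N$ indices.*

*If given weights meet this condition w.h.p. for every $\varepsilon$, the spectral distribution of $XTX^H$ converges in probability to the law $\rho$ associated with $w^\circ$.*

*Proof.* See Appendix B. ∎

### 4.3. Bounded $N-m$: no two-step estimator is efficient

**Theorem 1.** *Let $N-m=k$ be fixed and let $\tau$ be non-constant. There is $\eta^*<1$, depending only on $k$ and the law of $\tau$, such that every two-step estimator with a monotone first step has risk at least $1/\eta^*$.*

*Proof.* Put $e_n=\zeta_n^H\Sigma^{-1}\zeta_n/\tau_n$. By (6),
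$$e_n=u(q_n)\,\big(N-\psi(q_n)\big).$$
Both factors are positive and nonincreasing in $q_n$. Hence $|\log u_n-\log u_j|\le|\log e_n-\log e_j|$ for all $n,j$. Up to a common factor, the weights therefore have the form
$$w_n=w^{F,A}(\tau_n,\zeta_n),\qquad w^{F,A}(\tau,\zeta)=\tau\exp F\big(\log(\zeta^HA\zeta/\tau)\big).$$
Here $F:\mathbb R\to\mathbb R$ is 1-Lipschitz with $F(0)=0$, and $A\succeq0$ is a $k\times k$ matrix of trace one. The pair $(F,A)$ depends on the data. However, it ranges over a fixed set $\mathscr K$, which is compact for locally uniform convergence of $F$.

Fix $(F,A)\in\mathscr K$, and let $\zeta\sim\mathcal{CN}(0,I_k)$ be independent of $\tau$. The variable $\log\zeta^HA\zeta$ has full support in $\mathbb R$. If $w^{F,A}$ were constant, then $F$ would be constant, and so would $\tau$. Thus $\eta(w^{F,A})<1$ by Lemma 1.

Apply Lemma 4 with $t=(1-\eta(w^{F,A}))/2$ to obtain $\varepsilon$. By almost sure continuity, $(F,A)$ has a neighborhood $\mathscr U$ such that
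$$\mathbb P\Big(\sup_{(F',A')\in\mathscr U}|w^{F',A'}-w^{F,A}|>\varepsilon\Big)<\varepsilon/2 .$$
By the law of large numbers, w.h.p. the weights of every pair in $\mathscr U$ satisfy the condition of Lemma 4. They then have $\Delta\le(1+\eta(w^{F,A}))/2$.

Cover $\mathscr K$ by finitely many such neighborhoods, and let $\eta^*<1$ be the largest of the corresponding bounds. Then $\limsup\mathbb E\Delta(W)\le\eta^*$, and Lemma 3 applies. ∎

### 4.4. Bounded $N-m$: the exact constant

Consider Student weights. For $d>0$, let $U(e)$ be the positive root of $U(k-d+dU)=e$. With $\zeta\sim\mathcal{CN}(0,I_k)$ independent of $\tau$, define
$$w=\begin{cases}|\zeta|^2/k,&d=0,\\[2pt] \tau\,U(\lambda|\zeta|^2/\tau),&d>0,\end{cases}\qquad\text{where }\ \mathbb E\,U(\lambda|\zeta|^2/\tau)=1.\tag{10}$$
The function $U$ increases from $(1-k/d)_+$ to infinity and grows like $\sqrt{e/d}$. So $\lambda$ exists and is unique when $\mathbb E\tau^{-1/2}<\infty$.

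**Theorem 2.** *Let $N-m=k$ be fixed and use Student weights. If $d>0$, assume $\mathbb E\tau^{-1/2}<\infty$. Let $w$ be given by (10).*

*(a) Every two-step estimator has risk at least $1/\eta(w)>1$.*

*(b) If $k>d$, F-SESAME of degree $J$ has risk $1/\eta_J$, computed from the moments of $\rho$, and $\eta_J\uparrow\eta(w)$. Thus $1/\eta(w)$ is the infimum of the risk over all second steps.*

*Proof.* Put $\xi_n=\zeta_n/\sqrt{\tau_n}$, and set $U(e)=e/k$ if $d=0$. By (1) and (6), $u_n=U(\xi_n^H\Sigma^{-1}\xi_n)$. Hence
$$\Sigma=\frac1N\sum_n\frac{\xi_n\xi_n^H}{U(\xi_n^H\Sigma^{-1}\xi_n)} .$$
This is an M-estimation equation in the *fixed* dimension $k$. With $\phi'=1/U$, it says that $\Sigma$ is a critical point of
$$\log\det\Sigma+\frac1N\sum_n\big[\phi(\xi_n^H\Sigma^{-1}\xi_n)-\phi(|\xi_n|^2)\big].\tag{11}$$
If $d=0$, we rescale the weights so that $\det\Sigma=1$, and restrict (11) to such matrices.

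We now use geodesic convexity, as in [19]. The function $t\mapsto\phi(e^t)$ is strictly increasing and convex, and is strictly convex if $d>0$. Along a geodesic $\Sigma^{-1}=Be^{tH}B^H$, the function $\log\xi^H\Sigma^{-1}\xi$ is convex. It is almost surely strictly convex unless $H$ is scalar. So (11) is geodesically convex, and its expectation is strictly so.

On compact sets, the summands are bounded by $C(1+|\xi_n|)$ if $d>0$ and by $C$ if $d=0$. Hence (11) converges locally uniformly to its expectation. By symmetry and (10), the critical point of the expectation is $\lambda^{-1}I$, with $\lambda=1$ if $d=0$. W.h.p., (11) is larger on any fixed small geodesic sphere around this point than at its center. Convexity therefore gives $\Sigma\to\lambda^{-1}I$ in probability.

Let $w_n^\circ$ be (10) evaluated at $(\tau_n,\zeta_n)$. Since $\log U$ is 1-Lipschitz in $\log e$,
$$\max_n|w_n/w_n^\circ-1|\to0\quad\text{in probability}.$$
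The variable $w$ is not constant, so Lemmas 1, 3 and 4 give (a).

If $k>d$, then $w\le\lambda|\zeta|^2/(k-d)$. The $i$-th largest eigenvalue of $W$ is at most $\|M\|$ times the $i$-th largest weight. Hence $\|W\|=O_P(\log m)$, each $\mathrm{Tr}(W^j)/m$ is $O_P(1)$, and $\rho$ has an exponential tail. With Lemma 4, this shows that the moments of $W$ converge to those of $\rho$. As $\eta_J$ is scale invariant, Proposition 1 gives the risk $1/\eta_J$.

By (4), $\eta_J$ is the squared norm of the projection of $h$ onto the centered polynomials of degree at most $J$. Polynomials are dense in $L^2(\rho)$ because of the exponential tail, and $h$ is centered. Hence $\eta_J\uparrow\eta(w)$. ∎

### 4.5. Unbounded $N-m$: one fit is efficient

**Lemma 5.** *Let $k\to\infty$ and use Student weights, rescaled so that the $\log w_n$ have median zero. Then $\max_nw_n=O_P(\log m)$, and $N^{-1}\sum_n|w_n-1|^j\to0$ in probability for every $j\ge1$.*

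*Proof.* For $a\in\mathbb R^N$, put $T_a=\mathrm{diag}(e^{a_n})$. Let
$$\mathcal P(a)=T_a^{1/2}X^H(XT_aX^H)^{-1}XT_a^{1/2},$$
and let $L(a)$ be the diagonal of this projector. Differentiation gives
$$\langle t,\partial_{t'}L(a)\rangle=H_a(t,t'):=\frac12\sum_{n,j}|\mathcal P_{nj}(a)|^2(t_n-t_j)(t'_n-t'_j).$$
Let $Q$ and $Y$ have orthonormal rows spanning the row spaces of $X$ and $Z$. Then
$$\begin{aligned}H_a(t,t)&=\|(I-\mathcal P(a))\,\mathrm{diag}(t)\,\mathcal P(a)\|_F^2\\&=\|(YT_a^{-1}Y^H)^{-1/2}\,Y\mathrm{diag}(t)Q^H\,(QT_aQ^H)^{-1/2}\|_F^2\ \ge\ e^{-2\max|a_n|}H_0(t,t).\end{aligned}$$

Now take $a_n=\log w_n$, and let $t_n$ be $a_n$ clipped to $[-1,1]$. Both $t_n$ and $a_n-t_n$ are nondecreasing functions of $a_n$, so $H_{a'}(t,a-t)\ge0$ for every $a'$. Integrating from $0$ to $t$ and then from $t$ to $a$ gives
$$e^{-2}H_0(t,t)\le\langle t,L(a)-L(0)\rangle .$$
By (1), $\sum_n|L_n(a)-m/N|\le2d$. Each $L_n(0)$ has the $\mathrm{Beta}(m,k)$ law. With $n_*=mk/N\to\infty$, we obtain
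$$H_0(t,t)=O_P(\sqrt{n_*}).\tag{12}$$

We next bound $H_0$ from below. For $n\ne j$, write $|\mathcal P_{nj}(0)|^2=n_*N^{-2}(1+\Xi_{nj})$, and set $\Xi_{nn}=0$. With $\mathrm{Var}(t)$ the empirical variance,
$$H_0(t,t)\ge n_*\big(\mathrm{Var}(t)-2\|\Xi\|/N\big).\tag{13}$$

A $4\times4$ principal block of $\mathcal P(0)$ has the law of $S^{-1/2}S_1S^{-1/2}$. Here $S=S_1+S_2$, and $S_1,S_2$ are independent standard complex Wishart matrices with $m$ and $k$ degrees of freedom. We have $S/N\to I$. The matrix $(S_1-mS/N)/\sqrt{n_*}$ converges in law to a Hermitian Gaussian matrix whose entries above the diagonal are independent $\mathcal{CN}(0,1)$. This matrix and $NS^{-1}$ have bounded moments of any fixed order for large $m$.

Consequently $\mathbb E\,\Xi_{12}\Xi_{23}\Xi_{34}\Xi_{41}\to0$ and $\mathbb E\,\mathrm{Tr}\,\Xi^4=o(N^4)$. Thus $\|\Xi\|=o_P(N)$, and (12) and (13) give $\mathrm{Var}(t)\to0$. Since $t$ has median zero, the empirical law of the weights converges to the point mass at one.

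It remains to control large weights. The ratio $k/N$ stays away from one. By the Bai–Yin theorem [15] and Gaussian concentration, there is $c_0>0$ with the following property for all small $\varepsilon$. For any given set $\mathcal I$ of $\lceil(1-\varepsilon)N\rceil$ indices,
$$\mathbb P\Big(N^{-1}\sum_{j\in\mathcal I}\zeta_j\zeta_j^H\succeq c_0I\Big)\ge1-e^{-c_0N}.$$
For $\varepsilon$ small enough, a union bound makes this hold w.h.p. for all such sets at once.

Choose $\mathcal I$ among the indices with $w_j\le2$. Then $\Sigma\succeq c_0I/2$. Identity (6) is unaffected by a common rescaling of the weights, and with (1) it gives
$$w_n\le\frac{2|\zeta_n|^2}{c_0(k-d)}\quad\text{for all }n .$$
So the maximum is $O_P(\log m)$ and all empirical moments are $O_P(1)$. Both claims follow. ∎

**Theorem 3.** *If $N-m\to\infty$, then F-SESAME of degree one, with Student weights and any fixed $d\ge0$, has risk 1 for every texture law.*

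*Consequently, for non-constant $\tau$, a two-step estimator with a monotone first step and risk 1 exists if and only if $N-m\to\infty$.*

*Proof.* It suffices to consider subsequences with $m/N\to c\in(0,1]$. We have $W-M=X(T-I)X^H$. By Lemma 5, $\|W\|=O_P(\log m)$, and the moments of $W$ converge to those of the Marchenko–Pastur law, which has mean 1 and variance $c$. Thus $\eta_1=1/c$, and Proposition 1 gives risk 1.

If $N-m$ does not tend to infinity, it is constant along a subsequence, and Theorem 1 applies there. ∎

## 5. Special Cases

### 5.1. Case 1: Tyler's first step

**Corollary 1.** *Let $d=0$ and $N=m+k$, with $k$ fixed. The SESAME fit ($J=1$) has risk $1+1/k$. The filter of degree two has the strictly smaller risk*
$$\Big(1+\frac1k\Big)\frac{k^2+2k+2}{k^2+2k+3}.$$
*The optimal constant satisfies $1/\eta=1+(1+o(1))/k$ as $k\to\infty$.*

At $N=m+1$, the two risks are $2$ and $5/3$. Coming within a factor $1+\varepsilon$ of the CRB requires $(1+o(1))/\varepsilon$ observations beyond $m$, as $\varepsilon\to0$.

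*Proof.* Put $\nu_j=\mathbb Ew^j=k(k+1)\cdots(k+j-1)/k^j$. Expanding (2) at infinity shows that $\rho$ has mean 1 and central moments $\nu_2$, $\nu_3$ and $\nu_4+2\nu_2^2$. By (4),
$$\int(x-1)h\,d\rho=1,\qquad\int(x-1)^2h\,d\rho=\nu_2 .$$
Gram–Schmidt orthogonalization gives
$$\eta_1=\frac1{\nu_2}=\frac k{k+1},\qquad\eta_2=\eta_1+\frac{(\nu_2-\nu_3/\nu_2)^2}{\nu_4+\nu_2^2-\nu_3^2/\nu_2}=\eta_1\Big(1+\frac1{k^2+2k+2}\Big).$$
This proves the first two claims and the bound $1-\eta\le1/(k+1)$.

Now let $k\to\infty$, so that $\rho$ tends to the Marchenko–Pastur law on $[0,4]$. We have
$$\int(\beta-x)^2d\rho=\eta-2+\nu_2\le1/k,\qquad\int\mathrm{Var}(b)\,d\rho\le1/k .$$
Also $\beta=-2x\Re s$ and $|xs|^2=\beta-\mathrm{Var}(b)$.

Fix a compact subinterval of $(0,4)$. On it, outside a set of vanishing $\rho$-measure, $\Re s=-1/2+o(1)$ and $|s|^2=1/x+o(1)$. There $\Im s$ is bounded below, so $b$ has bounded first and second derivatives in $w$. Taylor's formula gives
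$$k\,\mathrm{Var}(b)=|s|^2/|1+s|^4+o(1)=x+o(1).$$
Use (3) and enlarge the interval to obtain $\liminf k(1-\eta)\ge1$. ∎

### 5.2. Case 2: access to the observations

The loss in Theorem 1 is caused by the reduction to $\widehat R_m$, at least when $P=o(m)$.

**Corollary 2.** *If $N-m\ge1$ is fixed and $P=o(m)$, a randomized estimator based on the observations has risk 1.*

*Proof.* Compute $R_1$ from Tyler's estimator. By (16) below, its whitened and rescaled version is $I+E$ with $\|E\|_F=O_P(r)$, and here $r\to0$. Choose $k'\to\infty$ with $k'r^2\to0$, and append $k'$ independent $\mathcal{CN}(0,R_1)$ vectors to the sample.

Given the data, the Kullback–Leibler divergence between their directions and those of $k'$ true observations is $O(k'\|E\|_F^2)=o_P(1)$. Tyler's shape estimate depends only on directions. So Theorem 3 applies to the enlarged sample, up to a vanishing error in total variation. Finally, $k'=o(N)$. ∎

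## 6. Conclusion

Under (A1) and (A2), and for non-Gaussian data, the two-step method of [1] can be made efficient exactly when $N-m\to\infty$. Below this threshold, neither another monotone weight function nor any recursion reaches the CRB. For Tyler's weights, and for Student weights with $d<N-m$ and $\mathbb E\tau^{-1/2}<\infty$, the best risk is $1/\eta(w)$, with $\eta$ and $w$ given by (3) and (10).

We have not shown that this bound is attained when $N-m\le d$. The results are asymptotic in $m$, and they do not cover structures with order $m^2$ parameters, such as persymmetric matrices.

## 7. Appendices

### 7.1. Appendix A: proof of Lemma 1

Equation (2) can be written $z=-1/s+\mathbb E[wb]$. Its imaginary part gives
$$\mathbb E|1-b|^2=|s|^2\,\mathbb E[w^2|b|^2]<1 .$$
Thus $\beta\le4$ and $|1+zs|\le1$. Since $1+zs=\int x(x-z)^{-1}d\rho$, the measure $x\,d\rho$ has a bounded density.

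An atom at zero would force $s(z)\to\infty$ as $z\uparrow0$. Its mass would then be $\lim(-zs)=\lim\mathbb Eb=0$. So $\rho$ has a density.

The identity $\Im(sb)=|b|^2\Im s$ gives $\Im(-zs^2)=\beta\,\Im s$. At almost every point where $\rho>0$, it follows that $\beta=-2x\Re s=1+h$. Moreover, $0\le\Im(-zs^2)\le4\Im s$, and $-zs^2\sim-1/z$ at $i\infty$. Hence $-zs^2$ is the Stieltjes transform of the probability measure $(1+h)\rho$. This gives $\int h\,d\rho=0$, and expansion at infinity gives (4).

Let $\Theta=1+2zs=\int\frac{x+z}{x-z}\,d\rho(x)$. This function is bounded in the upper half-plane and real on the negative axis. In sectors avoiding the positive axis, it tends to $1$ at zero and to $-1$ at infinity. Cauchy's theorem on the sector $\vartheta\le\arg z\le\pi$ gives
$$\int_0^\infty\Im\big[\Theta(xe^{i\vartheta})^j\big]\frac{dx}x=2(\pi-\vartheta),\qquad j=1,3 .$$
As $\vartheta\downarrow0$, $\Theta(xe^{i\vartheta})\to-h(x)+2\pi ix\rho(x)$ almost everywhere. By the case $j=1$ and Scheffé's lemma, the imaginary part converges in $L^1(dx/x)$. Since $\Theta$ is bounded, the case $j=3$ passes to the limit:
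$$\int(3h^2-4\pi^2x^2\rho^2)\,d\rho=1 .$$
This is the first identity in (3).

For the second, (2) gives
$$\mathrm{Var}(b)=\beta-|xs|^2=1+h-\tfrac14\big[(1+h)^2+4\pi^2x^2\rho^2\big],$$
whose integral is $1-\eta$. Finally, $w\mapsto b$ is injective when $\Im s>0$. So $\mathrm{Var}(b)>0$ $\rho$-almost everywhere if $w$ is not constant. ∎

### 7.2. Appendix B: proof of Lemma 4

Let $z=x+i\omega$ with $\omega>0$, and $G=(W-z)^{-1}$. Define
$$\Phi(W,x)=\frac\omega{\pi m}\mathrm{Tr}(G^HMGM)\ge0 .$$
If $\lambda_i$ are the eigenvalues of $W$, integration by residues gives
$$\int\Phi\,dx=\frac1m\sum_{i,j}\frac{4\omega^2\,|o_i^HMo_j|^2}{4\omega^2+(\lambda_i-\lambda_j)^2}\ \ge\ \Delta(W)+\frac2m\mathrm{Tr}M-1.\tag{14}$$

*Independent weights.* First take $W^\circ=X^\circ T^\circ X^{\circ H}$, with $T^\circ=\mathrm{diag}(w_n^\circ)$ independent of $X^\circ$. In this paragraph, $x_n$ denotes a column of $X^\circ$. Let $G_n$ and $M_n$ be formed without that column, and put $b_n=(1+w_n^\circ x_n^HG_nx_n)^{-1}$. Then $Gx_n=b_nG_nx_n$ and $|b_n|\le|z|/\omega$. Hence
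$$x_n^HGx_n=b_n\,x_n^HG_nx_n,$$
$$x_n^HG^HMGx_n=|b_n|^2\big(|x_n^HG_nx_n|^2+x_n^HG_n^HM_nG_nx_n\big).$$

Each quadratic form on the right differs from the corresponding normalized trace by $O(N^{-1/2})$ in $L^2$. Restoring column $n$ changes these traces by $O_P(1/N)$. All terms are uniformly integrable, so we may average over $n$.

The first identity yields $\mathrm{Tr}(GM)/m\to s\,\mathbb Eb$. Taking imaginary parts gives $\mathrm{Tr}(G^HMG)/m\to\beta\,\Im s/\omega$. The second identity then yields
$$\Phi(W^\circ,x)\to\frac1\pi\big(\omega\beta|s|^2+\beta^2\Im s\big)\quad\text{in probability}.\tag{15}$$

Integrate the right side over $x$ and let $\omega\downarrow0$. Since $\beta\le4$, the first term contributes at most
$$4\iint\frac{4\omega^2}{4\omega^2+(x-x')^2}\,d\rho(x)\,d\rho(x').$$
This tends to zero because $\rho$ has no atoms. The second term tends to $\int(1+h)^2d\rho=1+\eta$, because $\Im s/\pi\to\rho$ in $L^1$. Fix $\omega$ so that the total is at most $1+\eta+t/4$.

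*Perturbed weights.* Work on the event $\|M\|\le5$. Let $W=XTX^H$ be as in the lemma, with $\varepsilon\le1$.

The part $|x|>K$ of the integral in (14) is at most $25$ times the fraction of eigenvalues above $K/2$, plus $C\omega/K$. That fraction is at most $\mathbb P(w^\circ>K/10-1)+\varepsilon+o_P(1)$. Fix $K$ so that this part is at most $t/4$ w.h.p., for all small $\varepsilon$.

The matrix $X(T-T^\circ)X^H$ is the sum of a matrix of rank at most $\varepsilon N$ and one of norm at most $5\varepsilon$. Next, truncate $w^\circ$ at a level exceeded with probability less than $\varepsilon/2$. By Lemma 2, $XT^\circ X^H-W^\circ$ is then w.h.p. the sum of a matrix of rank at most $2\varepsilon N$ and one of Frobenius norm $O_P(1)$. The resolvent identity gives
$$\frac1m\|(W-z)^{-1}-(W^\circ-z)^{-1}\|_F^2\le C(\omega)\,\varepsilon+o_P(1),$$
uniformly in $x$ and $T$. This holds for any fixed $\omega$, which proves the claim on spectral distributions.

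It also gives $|\Phi(W,x)-\Phi(W^\circ,x)|\le C(\omega)\sqrt\varepsilon+o_P(1)$. Choose $\varepsilon$ so that $2KC(\omega)\sqrt\varepsilon\le t/4$. Since $\Phi\le25/(\pi\omega)$, the convergence (15) can be integrated over $[-K,K]$. Finally, (14) and $\mathrm{Tr}M/m\to1$ give $\Delta(W)\le\eta+t$ w.h.p. ∎

### 7.3. Appendix C: proof of Proposition 1

Take any sequence $R\in\mathscr S$, and whiten all matrices by $R^{-1/2}$. Let $\Pi_0$ be the orthogonal projection onto the trace-free part of the whitened structure.

If $\mathcal T$ maps a Euclidean space with orthonormal basis $(e_j)$ linearly into $\mathscr L$, then
$$\sum_j\mathcal T(e_j)^2\preceq\|\mathcal T\|^2\,v\,I .$$
Indeed, for a unit vector $x$, the map $B\mapsto Bx$ on $\mathscr L$ has squared Hilbert–Schmidt norm at most $v$. Applied to the map that undoes the whitening, this inequality shows that whitening multiplies $v$ by at most $\chi^2$.

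*Concentration.* Condition on the spectrum, so that $W=V\Lambda V^H$ with $V$ Haar. The unitary group satisfies the Poincaré inequality [20]
$$\mathrm{Var}\,F\le\frac Cm\,\mathbb E\sum_j|\partial_jF|^2 .$$
Here $\partial_j$ is the derivative along $e^{itH_j}V$, for an orthonormal basis $(H_j)$ of the Hermitian matrices.

Let $Y(V)$ be Hermitian and centered, with $\sum_j(\partial_jY)^2\preceq v'I$. Applying the inequality to the entries of $Yx$, and then to those of $Y^2$, gives
$$\mathbb EY^2\preceq\frac{Cv'}mI,\qquad\mathbb E\,\mathrm{Tr}Y^4\le\|\mathbb EY^2\|_F^2+\frac{Cv'}m\mathbb E\,\mathrm{Tr}Y^2\le\frac{C'v'}m\,\mathbb E\,\mathrm{Tr}Y^2 .$$
This is the simplest case of the method of [21]. We use it twice.

First, the whitened pilot is $I+\mathcal T(W-I)$, where $\mathcal T$ is a linear projection onto the whitened structure with $\|\mathcal T\|\le\chi$. Take $Y=\mathcal T(W-I)$. By (7), its conditional mean square norm is $O_P(r^2)$. Since $\partial_jY=\mathcal T(i[H_j,W])$, we may take $v'=Cv\|W\|^2$. The algorithm is insensitive to scale, so we may normalize the pilot to trace $m$. By (A2), for some $\varepsilon_1>0$,
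$$R_1=I+E,\qquad\mathrm{Tr}E=0,\qquad\|E\|_F=O_P(r),\qquad\|E\|=O_P(m^{-\varepsilon_1}).\tag{16}$$

Second, fix $i,i'\ge0$. Let $(A_l)$ be an orthonormal basis of the range of $\Pi_0$, and consider the symmetric matrix
$$\Gamma_{ll'}=\Re\,\mathrm{Tr}(A_lW^iA_{l'}W^{i'}).$$
By Schur's lemma,
$$\mathbb E\Gamma=\frac{\mathrm{Tr}W^i\,\mathrm{Tr}W^{i'}-\mathrm{Tr}(W^{i+i'})/m}{m^2-1}\,I=(\mu_i\mu_{i'}+o_P(1))\,I .$$
For $B$ of unit Frobenius norm in that range, the gradient of $\Re\,\mathrm{Tr}(A_lW^iBW^{i'})$ has norm at most
$$2\|W\|^i\|BW^{i'}A_l\|_F+2\|W\|^{i'}\|A_lW^iB\|_F .$$
Summing the squares over $l$ shows that $Y=\Gamma-\mathbb E\Gamma$ admits $v'=Cv\|W\|^{2(i+i')}$. Hence
$$\mathbb E\,\mathrm{Tr}Y^4\le C\|W\|^{4(i+i')}\,v^2P/m^2=o_P(1).$$
This controls the operator norm of $Y$, so it may be applied to the data-dependent matrix $E$:
$$\Pi_0\sum_{i=0}^jW^iEW^{j-i}=(a_j+\mu_j)E+o_P(r).\tag{17}$$
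Here and below, remainders are in Frobenius norm.

*Linearization.* By (16) and $\|W\|=O_P(\log m)$, the moments of $W_1$ converge to the $\mu_j$. The matrix $\mathbf C$ is invertible because the limit law is non-atomic. So the coefficients of $\hat f$ converge to those of $f$. For $j\ge0$,
$$R_1^{-1/2}W_1^jR_1^{-1/2}=R_1^{-1}(WR_1^{-1})^j=W^j-\sum_{i=0}^jW^iEW^{j-i}+o_P(r).$$
By (7), $\|\Pi_0W^j\|_F=O_P(r)$. Using (17) and $\mathbf a^T\mathbf C^{-1}\mathbf a/\eta_J=1$, we obtain
$$\Pi_0\big(R_1^{-1/2}\hat f(W_1)R_1^{-1/2}\big)=\Pi_0f(W)-E+o_P(r).$$

Put $D=R_2-R_1$. By the normal equations, the left side equals $\Pi_0(R_1^{-1}DR_1^{-1})$, and $\mathrm{Tr}(R_1^{-1}D)=\mathrm{Tr}\hat f(W_1)=0$. Since $\|R_1^{-1}-I\|=o_P(1)$, the left side is therefore $D+o_P(\|D\|_F)$. The pilot error cancels, and
$$R_2=I+\Pi_0f(W)+o_P(r),\qquad\ell=\|\Pi_0f(W)\|_F^2+o_P(r^2).$$

The variance of $f$ under the limit law is $1/\eta_J$. By (7), the conditional mean of $\|\Pi_0f(W)\|_F^2/r^2$ tends in probability to $1/(c\eta_J)$, and its conditional second moment is bounded w.h.p. Truncation at $K$ thus changes the limit by $O(1/K)$. As the sequence $R\in\mathscr S$ was arbitrary, the risk is $1/(c\eta_J)$. ∎

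## References

[1] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, P. Forster, Robust estimation of structured scatter matrices in (mis)matched models, Signal Processing 165 (2019).

[2] B. Ottersten, P. Stoica, R. Roy, Covariance matching estimation techniques for array signal processing applications, Digital Signal Processing 8 (1998).

[3] E. Ollila, D. E. Tyler, V. Koivunen, H. V. Poor, Complex elliptically symmetric distributions: survey, new results and applications, IEEE Transactions on Signal Processing 60 (2012).

[4] D. E. Tyler, A distribution-free M-estimator of multivariate scatter, Annals of Statistics 15 (1987).

[5] R. Couillet, F. Pascal, J. W. Silverstein, The random matrix regime of Maronna's M-estimator with elliptically distributed samples, arXiv:1311.7034.

[6] T. Zhang, X. Cheng, A. Singer, Marchenko-Pastur law for Tyler's M-estimator, arXiv:1401.3424.

[7] E. Romanov, G. Kur, B. Nadler, Tyler's and Maronna's M-estimators: non-asymptotic concentration results, arXiv:2206.10167.

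[8] D. E. Tyler, A note on multivariate location and scatter statistics for sparse data sets, Statistics & Probability Letters 80 (2010).

[9] D. Eisenbud, S. Popescu, The projective geometry of the Gale transform, Journal of Algebra 230 (2000).

[10] D. Voiculescu, Free entropy, arXiv:math/0103168.

[11] D. Jekel, An elementary approach to free entropy theory for convex potentials, arXiv:1805.08814.

[12] O. Ledoit, S. Péché, Eigenvectors of some large sample covariance matrix ensembles, Probability Theory and Related Fields 151 (2011).

[13] S. Zelditch, Quantum ergodicity of C* dynamical systems, Communications in Mathematical Physics 177 (1996).

[14] J. Barbier, F. Camilli, M. Mondelli, M. Sáenz, Fundamental limits in structured principal component analysis and how to reach them, Proceedings of the National Academy of Sciences 120 (2023).

[15] Z. D. Bai, J. W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed., Springer, 2010.

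[16] J. W. Silverstein, Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, Journal of Multivariate Analysis 54 (1995).

[17] B. Collins, P. Śniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Communications in Mathematical Physics 264 (2006).

[18] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, Bernoulli 1 (1995).

[19] A. Wiesel, Geodesic convexity and covariance estimation, IEEE Transactions on Signal Processing 60 (2012).

[20] E. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[21] D. Huang, J. A. Tropp, From Poincaré inequalities to nonlinear matrix concentration, Bernoulli 27 (2021).
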